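# A Short Proof of the Linear Convergence of RandProx

Claude

*Autonomous unpublished manuscript*

## Abstract

RandProx is a primal–dual algorithm in which the dual proximal step is replaced by an unbiased random estimate. We give a short, self-contained proof of its main linear convergence theorem, due to Condat and Richtárik, with the same assumptions and Lyapunov function. We expand the Lyapunov function once, apply one monotonicity inequality per proximity operator, and complete a square. The argument also sharpens the rate: the denominator $1+\gamma\mu_g$ becomes $1+2\gamma\mu_g$, and the constant $2$ cannot be increased for this Lyapunov function.

## 1 Introduction

Many problems in machine learning and signal processing ask for a minimizer of a sum of convex functions, some of them nonsmooth or composed with linear operators. **Proximal splitting algorithms** treat each function separately, through its gradient or its proximity operator (Bauschke & Combettes, 2017). When a proximity operator is costly, **randomization** can save work. Point-SAGA (Defazio, 2016) activates one function out of many, and ProxSkip (Mishchenko et al., 2022) performs its proximal step only occasionally.

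Condat & Richtárik (2023) unified these mechanisms in **RandProx**, a randomized form of the Primal–Dual Davis–Yin (PDDY) algorithm (Salim et al., 2022). Their Theorem 1 establishes linear convergence with three functions, an arbitrary linear operator, and a general unbiased estimator. We know of no other proof at this level of generality. The short analysis of Point-SAGA by Condat & Richtárik (2024) and the multi-proximal method of Condat et al. (2025) concern sampling in finite sums. The geometric analysis of Yi & Ryu (2022) concerns a deterministic iteration without a linear operator.

In this paper, we prove the full theorem by eliminating three vectors in turn from the Lyapunov function. Taking the expectation removes the random estimate. One monotonicity inequality removes the dual increment. A second one, followed by the completion of a square, removes the primal prediction. What remains is an ordinary gradient step. Section 4 compares this argument with the original one and credits its ingredients.

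## 2 Problem formulation

We work with two finite-dimensional real Hilbert spaces $\mathcal X,\mathcal U$ and a nonzero linear operator $K:\mathcal X\to\mathcal U$. The problem is

$$
\text{Find } x^\star\in\operatorname*{arg\,min}_{x\in\mathcal X}\ \big(f(x)+g(x)+h(Kx)\big). \tag{1}
$$

Here $f$ is convex with an $L_f$-Lipschitz gradient, $L_f>0$, and $g,h$ are proper, closed and convex. We write $K^*$ for the adjoint of $K$ and $h^*$ for the conjugate of $h$. For a convex function $\phi$, we denote by $\mu_\phi\ge0$ a constant such that $\phi-\frac{\mu_\phi}{2}\|\cdot\|^2$ is convex.

### 2.1 Proximity operators

Let $\phi$ be proper, closed and convex, and let $\gamma>0$. The point $p=\operatorname{prox}_{\gamma\phi}(z)$ is characterized by $z-p\in\gamma\,\partial\phi(p)$. If also $p'=\operatorname{prox}_{\gamma\phi}(z')$, the $\mu_\phi$-strong monotonicity of $\partial\phi$ (Bauschke & Combettes, 2017) reads

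$$
\big\langle (z-z')-(p-p'),\,p-p'\big\rangle\ \ge\ \gamma\mu_\phi\|p-p'\|^2. \tag{2}
$$

In particular, $\operatorname{prox}_{\gamma\phi}$ is $1$-Lipschitz, by the Cauchy–Schwarz inequality.

### 2.2 The dual problem and optimality conditions

The dual of (1) is the minimization of $(f+g)^*(-K^*u)+h^*(u)$ over $u\in\mathcal U$. We keep the standing assumption of Condat & Richtárik (2023): some pair $(x^\star,u^\star)$ satisfies $-\nabla f(x^\star)-K^*u^\star\in\partial g(x^\star)$ and $Kx^\star\in\partial h^*(u^\star)$. For any $\gamma,\tau>0$, these conditions are equivalent to

$$
x^\star=\operatorname{prox}_{\gamma g}\big(x^\star-\gamma\nabla f(x^\star)-\gamma K^*u^\star\big),\qquad
u^\star=\operatorname{prox}_{\tau h^*}\big(u^\star+\tau Kx^\star\big). \tag{3}
$$

The points $x^\star$ and $u^\star$ solve the primal and dual problems, respectively. Under the hypotheses of Theorem 1, both objectives are strongly convex, so these solutions are unique.

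## 3 The RandProx algorithm

We write the iteration in terms of the dual increment $r^t$ and its random estimate $d^t$. The original formulation also stores $v^t=K^*u^t$ and produces the same iterates.

> **Algorithm 1** RandProx (Condat & Richtárik, 2023)
>
> **input:** $x^0\in\mathcal X$, $u^0\in\mathcal U$; $\gamma>0$, $\tau>0$; $\omega\ge0$
>
> **for** $t=0,1,\ldots$ **do**
>
> $\quad\hat x^t:=\operatorname{prox}_{\gamma g}\big(x^t-\gamma\nabla f(x^t)-\gamma K^*u^t\big)$
>
> $\quad d^t:=\mathcal R^t(r^t)$, a random estimate of $r^t:=\operatorname{prox}_{\tau h^*}(u^t+\tau K\hat x^t)-u^t$
>
> $\quad u^{t+1}:=u^t+\frac1{1+\omega}d^t$
>
> $\quad x^{t+1}:=\hat x^t-\gamma K^*d^t$
>
> **end for**

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $(x^s,u^s)_{s\le t}$. The assumptions on the randomness are those of the original paper. For some $\omega_{\rm ran}\ge0$ and $\zeta\in[0,1]$, and at every iteration,

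$$
\begin{aligned}
\mathbb E[d^t\mid\mathcal F_t]&=r^t,\\
\mathbb E\big[\|d^t-r^t\|^2\mid\mathcal F_t\big]&\le\omega\|r^t\|^2,\\
\mathbb E\big[\|K^*(d^t-r^t)\|^2\mid\mathcal F_t\big]&\le\omega_{\rm ran}\|r^t\|^2-\zeta\|K^*r^t\|^2.
\end{aligned} \tag{4}
$$

No independence between iterations is required.

## 4 Convergence analysis of RandProx

The following theorem is proved in Appendix B.

**Theorem 1.** *Assume that $\mu_f+\mu_g>0$ and $\mu_{h^*}>0$. Run RandProx with stepsizes $\gamma,\tau>0$ such that*

$$
\gamma\tau\big((1-\zeta)\|K\|^2+\omega_{\rm ran}\big)\le1, \tag{5}
$$

*and set*

$$
\Psi^t:=\frac1\gamma\|x^t-x^\star\|^2+(1+\omega)\Big(\frac1\tau+2\mu_{h^*}\Big)\|u^t-u^\star\|^2. \tag{6}
$$

*Then $\mathbb E[\Psi^t]\le c^t\Psi^0$ for all $t\ge0$, with*

$$
c:=\max\left(\frac{(1-\gamma\mu_f)^2}{1+2\gamma\mu_g},\ \frac{(\gamma L_f-1)^2}{1+2\gamma\mu_g},\ 1-\frac{2\tau\mu_{h^*}}{(1+\omega)(1+2\tau\mu_{h^*})}\right). \tag{7}
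$$

*If $\gamma<2/L_f$, then $c<1$. Whenever $c<1$, we have $x^t\to x^\star$, $\hat x^t\to x^\star$ and $u^t\to u^\star$ almost surely.*

Theorem 1 of Condat & Richtárik (2023) has $1+\gamma\mu_g$ in the first two denominators of (7). It therefore follows from the statement above, as does the extension to larger $\gamma$ given in their footnote.

For the deterministic Davis–Yin algorithm ($\omega=0$, $K=\mathrm{Id}$, $\tau=1/\gamma$), the denominator $1+2\gamma\mu_g$ is due to Yi & Ryu (2022, Corollary 1). They use scaled relative graphs, and their rate in that case is at least as good as (7). Condat et al. (2025, Appendix J) point out this factor $2$ when comparing that rate with their own randomized bound, which has $1+\gamma\mu_g$. To our knowledge, the improvement is new for general RandProx.

**Remark 1** (what is simplified) The original proof estimates the primal and dual distances separately, using auxiliary subgradients, and then recombines them. Three parts of it become unnecessary.

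1. *The intermediate dual distance.* The original proof bounds the error of $u^{t+1}$ in terms of that of the exact proximal point $u^t+r^t$, rewrites the latter with a three-point identity, and uses the first bound again to return to $u^{t+1}$. We expand $\Psi^{t+1}$ directly, with its full weights. The terms containing $r^t$ are then exactly those of the dual inequality (2), and they all disappear in one step.
2. *The primal substitution.* The original proof splits off the strongly convex part of $g$ and substitutes the implicit expression of $\hat x^t$ twice, in a six-step calculation. We treat $\hat x^t$ as a free variable and bound a concave quadratic by its maximum. This is the single line (10), which also produces the factor $2$.
3. *The supermartingale convergence theorem.* Summing a geometric series is enough.

**Remark 2** (origin of the ingredients) The Lyapunov function (6) and the reduction to a gradient step come from Condat & Richtárik (2023), who also use the monotonicity of $\partial g$ and $\partial h^*$. Working directly from these two inequalities is standard for deterministic primal–dual methods; see He & Yuan (2012) and, for PDDY, Dai & Yan (2026, Section 5.3). Viewing a proof as a weighted sum of inequalities and squares is the approach of performance estimation (Drori & Teboulle, 2014; Berg Thomsen et al., 2026). Our contribution is the direct elimination in Appendix B and the rate it gives.

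**Remark 3** (the constant $2$) For no $s>1$ does Theorem 1 hold with $1+2s\gamma\mu_g$ in place of $1+2\gamma\mu_g$. Take $\mathcal X=\mathcal U=\mathbb R$, $K=\mathrm{Id}$, $\gamma=\tau=L_f=1$, $\omega=\omega_{\rm ran}=\zeta=0$, and

$$
f=0,\qquad g(x)=\tfrac12x^2,\qquad h^*(u)=\tfrac s2u^2.
$$

From $(x^0,u^0)=(3,1)$ we get $\hat x^0=1$ and $(x^1,u^1)=\big(\frac{2s}{1+s},\frac2{1+s}\big)$. Hence $\Psi^1/\Psi^0=\frac4{10+2s}$, which exceeds the proposed rate $\frac1{1+2s}$.

### 4.1 Particular case $g=0$

When $g=0$, the primal prediction can be eliminated by an identity. This recovers Theorem 2 of Condat & Richtárik (2023), as shown in Appendix C. We write $\lambda$ for the smallest eigenvalue of $KK^*$.

**Theorem 2.** *Assume that $g=0$, $\mu_f>0$ and $\mu_{h^*}+\lambda>0$. If $0<\gamma<2/L_f$, $\tau>0$ and (5) holds, the conclusions of Theorem 1 hold with*

$$
c:=\max\left((1-\gamma\mu_f)^2,\ (\gamma L_f-1)^2,\ 1-\frac{2\tau\mu_{h^*}+\gamma\tau\lambda}{(1+\omega)(1+2\tau\mu_{h^*})}\right)<1.
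$$

## References

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut, and A. Taylor. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.

L. Condat and P. Richtárik. RandProx: Primal–dual optimization algorithms with randomized proximal updates. In *Proc. of ICLR*, 2023. arXiv:2207.12891.

L. Condat and P. Richtárik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.

L. Condat, E. Gasanov, and P. Richtárik. The stochastic multi-proximal method for nonsmooth optimization. arXiv:2505.12409, 2025.

S. Dai and M. Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482, 2026.

A. Defazio. A simple practical accelerated method for finite sums. In *Proc. of NIPS*, 2016.

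Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. *Math. Program.*, 145:451–482, 2014.

B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. *SIAM J. Imaging Sci.*, 5(1):119–149, 2012.

K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! In *Proc. of ICML*, 2022.

E. K. Ryu and S. Boyd. A primer on monotone operator methods. *Appl. Comput. Math.*, 15(1):3–43, 2016.

A. Salim, L. Condat, K. Mishchenko, and P. Richtárik. Dualize, split, randomize: Toward fast nonsmooth optimization algorithms. *J. Optim. Theory Appl.*, 195:102–130, 2022.

S. Yi and E. K. Ryu. Convergence analyses of Davis–Yin splitting via scaled relative graphs II: Convex optimization problems. arXiv:2211.15604, 2022.

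# Appendix

## A Contraction of the gradient step

We include the classical Hessian argument for the following fact (see, e.g., Ryu & Boyd, 2016).

**Lemma 1.** *For $\gamma>0$, the map $G:=\mathrm{Id}-\gamma\nabla f$ is $q$-Lipschitz, where $q:=\max(|1-\gamma\mu_f|,|1-\gamma L_f|)$.*

*Proof.* If $f$ is $C^2$, the Jacobian $\mathrm{Id}-\gamma\nabla^2f$ is self-adjoint with spectrum in $[1-\gamma L_f,\,1-\gamma\mu_f]$. Its norm is thus at most $q$, and the mean value inequality applies.

In general, convolve $f$ with a smooth probability density supported in the ball of radius $\varepsilon$ around $0$. The result $f_\varepsilon$ is $C^\infty$ and, being an average of translates of $f$, admits the same constants $\mu_f$ and $L_f$. Since $\|\nabla f_\varepsilon-\nabla f\|\le L_f\varepsilon$ everywhere, the claim follows as $\varepsilon\to0$. $\square$

## B Proof of Theorem 1

Fix $t\ge0$. Write $r:=r^t$, $d:=d^t$, $\beta:=\frac1\tau+2\mu_{h^*}$, and

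$$
y:=\hat x^t-x^\star,\qquad u:=u^t-u^\star,\qquad w:=G(x^t)-G(x^\star).
$$

The vectors $r,y,u,w$ are $\mathcal F_t$-measurable, and

$$
\Psi^{t+1}=\tfrac1\gamma\|y-\gamma K^*d\|^2+(1+\omega)\beta\,\big\|u+\tfrac1{1+\omega}d\big\|^2.
$$

**Eliminating $d$.** A second moment is the squared norm of the mean plus the variance. Hence (4) and (5) give

$$
\mathbb E\big[\|d\|^2\mid\mathcal F_t\big]\le(1+\omega)\|r\|^2,\qquad
\mathbb E\big[\|K^*d\|^2\mid\mathcal F_t\big]\le(1-\zeta)\|K^*r\|^2+\omega_{\rm ran}\|r\|^2\le\tfrac1{\gamma\tau}\|r\|^2.
$$

Expanding the two squares in $\Psi^{t+1}$, we obtain

$$
\mathbb E[\Psi^{t+1}\mid\mathcal F_t]\le\tfrac1\gamma\|y\|^2+(1+\omega)\beta\|u\|^2
+\Big[-2\langle Ky,r\rangle+2\beta\langle u,r\rangle+\big(\tfrac1\tau+\beta\big)\|r\|^2\Big]. \tag{8}
$$

**Eliminating $r$.** Compare the dual proximal step with (3). The inputs differ by $u+\tau Ky$ and the outputs by $u+r$, so (2) gives

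$$
\langle\tau Ky-r,\,u+r\rangle\ge\tau\mu_{h^*}\|u+r\|^2.
$$

Multiplied by $2/\tau$ and expanded, this reads

$$
-2\langle Ky,r\rangle+2\beta\langle u,r\rangle+\big(\tfrac1\tau+\beta\big)\|r\|^2\le2\langle Ky,u\rangle-2\mu_{h^*}\|u\|^2.
$$

The left-hand side is the bracket in (8). Therefore

$$
\mathbb E[\Psi^{t+1}\mid\mathcal F_t]\le\tfrac1\gamma\big(\|y\|^2+2\gamma\langle Ky,u\rangle\big)+\big((1+\omega)\beta-2\mu_{h^*}\big)\|u\|^2. \tag{9}
$$

**Eliminating $y$.** Compare the primal proximal step with (3). The inputs differ by $w-\gamma K^*u$ and the outputs by $y$, so (2) gives $\langle w-\gamma K^*u-y,\,y\rangle\ge\gamma\mu_g\|y\|^2$. Hence

$$
\|y\|^2+2\gamma\langle Ky,u\rangle\ \le\ 2\langle w,y\rangle-(1+2\gamma\mu_g)\|y\|^2\ \le\ \frac{\|w\|^2}{1+2\gamma\mu_g}, \tag{10}
$$

where the last step is $\|w-(1+2\gamma\mu_g)y\|^2\ge0$.

**Conclusion.** By Lemma 1, $\|w\|\le q\|x^t-x^\star\|$. Inserting (10) into (9) thus yields

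$$
\mathbb E[\Psi^{t+1}\mid\mathcal F_t]\le\frac{q^2}{1+2\gamma\mu_g}\cdot\frac1\gamma\|x^t-x^\star\|^2+\Big(1-\frac{2\mu_{h^*}}{(1+\omega)\beta}\Big)(1+\omega)\beta\|u\|^2\le c\,\Psi^t.
$$

Taking expectations and iterating gives $\mathbb E[\Psi^t]\le c^t\Psi^0$.

If $\gamma<2/L_f$, then $q\le1$, with strict inequality when $\mu_f>0$. Since $\mu_f+\mu_g>0$ and $\mu_{h^*}>0$, it follows that $c<1$.

Whenever $c<1$, we have $\mathbb E\big[\sum_t\Psi^t\big]\le\Psi^0/(1-c)<\infty$. So $\Psi^t\to0$, and hence $(x^t,u^t)\to(x^\star,u^\star)$, almost surely. Finally, $\hat x^t$ is a fixed continuous function of $(x^t,u^t)$, whose value at $(x^\star,u^\star)$ is $x^\star$ by (3). Thus $\hat x^t\to x^\star$ almost surely. $\square$

## C Proof of Theorem 2

The derivation of (9) remains valid when $\mu_{h^*}=0$. Since $g=0$, we have $w=y+\gamma K^*u$, so (10) can be replaced by

$$
\|y\|^2+2\gamma\langle Ky,u\rangle=\|w\|^2-\gamma^2\|K^*u\|^2\le q^2\|x^t-x^\star\|^2-\gamma^2\lambda\|u\|^2.
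$$

Inserting this into (9) gives $\mathbb E[\Psi^{t+1}\mid\mathcal F_t]\le c\,\Psi^t$ with the stated $c$. We have $c<1$ because $q<1$ and $\mu_{h^*}+\lambda>0$, and we conclude as in Appendix B. $\square$
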